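\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ell}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\NSE}{\mathrm{NSE}}
\newcommand{\KGE}{\mathrm{KGE}}
\newcommand{\LKG}{L_{\mathrm{KG}}}
\newcommand{\aOLS}{\widehat{a}_{\mathrm{OLS}}}
\newcommand{\aKG}{\widehat{a}_{\mathrm{KG}}}
\newcommand{\bKG}{\widehat{b}_{\mathrm{KG}}}
\newcommand{\sOLS}{\sigma_{\mathrm{OLS}}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\prooftitle}[2]{\par\medskip\noindent\textbf{Proof #1} (#2)\par\nopagebreak\smallskip}

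\begin{document}

{\noindent\Large\bfseries Kling-Gupta linear regression by completing one square\par}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}: Tyralis and Papacharalampous (2026) found all linear models that maximize the Kling-Gupta efficiency ($\KGE$). The optimal slopes are the ordinary least squares (OLS) slopes, inflated until the predictions have the variance of the observations. If the OLS slopes vanish, the optimal slopes fill an ellipsoid. We give a two-paragraph proof of the whole theorem under the original assumptions. We write the residual variance in polar coordinates and complete one square. The identity shows that the direction of the OLS slope vector is the Kling-Gupta estimate and that its length is the largest attainable $\KGE$. Existence, the optimal value, uniqueness and the degenerate case follow together. No normal equations, matrix square root, Cauchy-Schwarz inequality or division into cases enter the argument. We also recover the trade-off with the Nash-Sutcliffe efficiency, the almost-sure limits and the constrained estimates. The same proof applies to any nonlinear model whose output can be freely shifted and rescaled.

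\smallskip
\noindent\textbf{Keywords}: calibration; Kling-Gupta efficiency; least squares; multiple correlation; Nash-Sutcliffe efficiency; variance inflation

\section{Introduction}

What a calibrated hydrologic model predicts depends on the criterion used to calibrate it. For predictions $z\in\R^n$ of observations $y\in\R^n$, the traditional criteria are the mean squared error and the efficiency of \citet{nash}:
\begin{equation}
\MSE(z,y):=\frac1n\sum_{i=1}^n(z_i-y_i)^2,\qquad \NSE(z,y):=1-\frac{\MSE(z,y)}{\sigma^2(y)}.
\end{equation}
Throughout, $\mu$, $\sigma$ and $\rho$ denote the sample mean, standard deviation and correlation. Calibration with these criteria tends to give predictions that vary too little. This led \citet{gupta} to propose the Kling-Gupta efficiency:
\begin{equation}
\KGE(z,y):=1-\sqrt{\Big(1-\frac{\mu(z)}{\mu(y)}\Big)^2+\Big(1-\frac{\sigma(z)}{\sigma(y)}\Big)^2+\big(1-\rho(z,y)\big)^2}.
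\end{equation}

\citet{tp} determined the maximizers of the $\KGE$ in multiple linear regression. We call their result the \emph{main theorem}. It states that the optimal slope vector is a variance-inflated multiple of the ordinary least squares (OLS) slope vector, unless the latter is zero, in which case there is an ellipsoid of solutions. Their proof treats the two cases separately. In the first, it applies the Cauchy-Schwarz inequality and its equality condition after a change of variables by the square root of the predictor covariance matrix.

Inflated regression is older than the $\KGE$. It has long been used in meteorology \citep{klein,storch}, and it also maximizes the concordance correlation coefficient \citep{bottai,kim}. Behind these optimality results lies the classical fact that least squares maximizes the correlation with the response \citep[Section~2.5]{anderson}. We assume none of these results. Our one tool is the expansion of the squared error in terms of scale and correlation, familiar from \citet{murphy} and \citet{gupta}. The contributions are as follows:

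\begin{enumerate}
\item[(i)] We prove the main theorem by comparing the minimizers of the two sides of that expansion (Section~\ref{sec:main}).
\item[(ii)] We give short derivations of the accompanying results of \citet{tp} on performance, large samples and constrained estimation (Sections~\ref{sec:training}--\ref{sec:fixed}). The main theorem does not depend on them.
\item[(iii)] We apply the same argument to a class of nonlinear models and to the population problem (Section~\ref{sec:applications}).
\end{enumerate}

Section~\ref{sec:background} sets up the problem, and Sections~\ref{sec:results} and~\ref{sec:applications} state the results. Section~\ref{sec:discussion} compares the argument with earlier ones, and Section~\ref{sec:conclusions} concludes. Notation is collected in Appendix~\ref{app:notation} and proofs in Appendix~\ref{app:proofs}.

\section{Theoretical background}
\label{sec:background}

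We need the loss (Section~\ref{sec:loss}), the model (Section~\ref{sec:model}) and the definition of OLS (Section~\ref{sec:ols}). The assumptions are those of \citet{tp}.

\subsection{Kling-Gupta loss}
\label{sec:loss}

Assume that $\mu(y)\ne0$ and $\sigma(y)>0$. Maximizing the $\KGE$ is the same as minimizing the Kling-Gupta loss $(1-\KGE)^2$, that is,
\begin{equation}
\label{eq:loss}
\LKG(z,y):=\Big(1-\frac{\mu(z)}{\mu(y)}\Big)^2+\Big(1-\frac{\sigma(z)}{\sigma(y)}\Big)^2+\big(1-\rho(z,y)\big)^2,\qquad \sigma(z)>0.
\end{equation}
The summands are called the bias, variability and correlation terms.

\subsection{The linear model}
\label{sec:model}

Let $X$ be an $n\times p$ predictor matrix, $p\ge1$, with full column rank and with the all-ones vector $\one$ outside its column space. The model predicts
\begin{equation}
z=Xa+b\one,\qquad a\in\R^p,\ b\in\R.
\end{equation}
Write $m$ for the vector of predictor means, $S$ for their sample covariance matrix and $s$ for the vector of their sample covariances with $y$. By the assumptions on $X$, the vector $Xa$ is constant only for $a=0$. Hence $S$ is positive definite, $a\mapsto\sigma(Xa)=\sqrt{a^\T Sa}$ is a norm, and the loss is defined exactly when $a\ne0$.

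The bias term vanishes exactly when the intercept equals
\begin{equation}
b(a):=\mu(y)-m^\T a.
\end{equation}
The variability term vanishes exactly when $a$ lies on the ellipsoid
\begin{equation}
\Ell:=\{a:\sigma(Xa)=\sigma(y)\}=\{a:a^\T Sa=\sigma^2(y)\}.
\end{equation}
We use $\Ell$ as the unit sphere of a polar coordinate system: every slope vector, including zero, can be written as $ta$ with length $t\ge0$ and direction $a\in\Ell$.

\subsection{Ordinary least squares linear regression}
\label{sec:ols}

Since $\MSE(Xa+b\one,y)=\sigma^2(y-Xa)+(b-b(a))^2$, the OLS slope vector is the unique minimizer of the residual variance (see eq.~\eqref{eq:olsquad}),
\begin{equation}
\label{eq:ols}
\aOLS:=\operatorname*{arg\,min}_{a\in\R^p}\sigma^2(y-Xa)=S^{-1}s,
\end{equation}
and the OLS intercept is $b(\aOLS)$. The length of $\aOLS$ in our coordinates is
\begin{equation}
r:=\frac{\sOLS}{\sigma(y)},\qquad\text{where }\sOLS:=\sigma(X\aOLS).
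\end{equation}
In the main theorem, the formula $S^{-1}s$ serves only to identify the case $r=0$ with $s=0$.

\section{Kling-Gupta regression}
\label{sec:results}

Section~\ref{sec:main} states the main theorem in a form that covers both of its cases. Sections~\ref{sec:training} and~\ref{sec:asymptotic} give its finite-sample and large-sample consequences. Section~\ref{sec:fixed} treats models with a fixed parameter.

\subsection{Kling-Gupta linear regression}
\label{sec:main}

The main theorem, established in Proof~B.1, is the following. \emph{A pair $(a,b)$ minimizes $\LKG(Xa+b\one,y)$ if and only if
\begin{equation}
\label{eq:main}
a\in\Ell,\qquad ra=\aOLS,\qquad b=b(a).
\end{equation}
Such pairs exist, and the predictions $z$ of each of them satisfy}
\begin{equation}
\label{eq:properties}
\mu(z)=\mu(y),\quad \sigma(z)=\sigma(y),\quad \rho(z,y)=r\in[0,1],\quad \LKG(z,y)=(1-r)^2.
\end{equation}

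The formulas of \citet[Section~3.1.1]{tp} are the solutions of eq.~\eqref{eq:main}. If $s\ne0$, then $r>0$ and the only solution is
\begin{equation}
\label{eq:explicit}
\aKG=\frac{\sigma(y)}{\sOLS}\,\aOLS,\qquad \bKG=\mu(y)-m^\T\aKG.
\end{equation}
The two slope vectors are then positive multiples of each other, so the OLS predictions also have correlation $r$ with $y$. If $s=0$, the middle condition reads $0=0$. The minimum loss is then $1$, and the minimizers are all pairs with
\begin{equation}
\label{eq:ellipsoid}
\aKG^\T S\,\aKG=\sigma^2(y),\qquad \bKG=\mu(y)-m^\T\aKG.
\end{equation}
For a single predictor $x$, the set $\Ell$ consists of the two points $\pm\sigma(y)/\sigma(x)$. The optimal one has the sign of $\rho(x,y)$, both are optimal if $\rho(x,y)=0$, and $r=|\rho(x,y)|$.

The reason for the theorem is that both criteria choose a direction in the same way. Along a direction $a\in\Ell$ with correlation $\rho_a$, the relative residual variance at $ta$ is $(t-\rho_a)^2+1-\rho_a^2$. Least squares therefore takes the best-correlated direction and gives it length $\rho_a$. The Kling-Gupta loss takes that direction and gives it length $1$.

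\subsection{Comparative performance on training data}
\label{sec:training}

Table~\ref{tab:performance}, derived in Proof~B.2, lists the scores of the two fits. If $r<1$, no linear model maximizes both the $\NSE$ and the $\KGE$. If $r=1$, the two fits coincide and reproduce $y$ exactly.

\begin{table}[ht]
\centering
\caption{Training set scores. The $\LKG$ and $\KGE$ entries for OLS require $r>0$.}
\label{tab:performance}
\smallskip
\begin{tabular}{lll}
\toprule
Metric & OLS regression & Kling-Gupta regression\\
\midrule
$\MSE$ & $\sigma^2(y)(1-r^2)$ & $2\sigma^2(y)(1-r)$\\
$\NSE$ & $r^2$ & $2r-1$\\
$\LKG$ & $2(1-r)^2$ & $(1-r)^2$\\
$\KGE$ & $1-\sqrt2\,(1-r)$ & $r$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Asymptotic properties and test set performance}
\label{sec:asymptotic}

Let the training and test sets be the first $n$ and $k$ terms of two sequences of independent copies of $(\ux,\uy)$. Assume that second moments are finite, $\E\uy\ne0$, $\sigma_*^2:=\Var\uy>0$, and $\Sigma:=\Var\ux$ is positive definite. Put
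\begin{equation}
c:=\Cov(\ux,\uy),\qquad r_*:=\sqrt{c^\T\Sigma^{-1}c}\,/\sigma_*.
\end{equation}
By Proof~B.3, the following statements hold almost surely. If $c\ne0$, then
\begin{equation}
\label{eq:limits}
\aKG\to a_*:=\Sigma^{-1}c/r_*,\qquad \bKG\to\E\uy-(\E\ux)^\T a_*.
\end{equation}
If $c=0$, every sequence of minimizers is bounded, and each accumulation point $(a,b)$ satisfies
\begin{equation}
\label{eq:accumulation}
a^\T\Sigma a=\sigma_*^2,\qquad b=\E\uy-(\E\ux)^\T a.
\end{equation}
As $n,k\to\infty$ at any relative rate, the training and test scores converge to the entries of Table~\ref{tab:performance} with $(\sigma_*,r_*)$ in place of $(\sigma(y),r)$. The $\LKG$ and $\KGE$ limits for OLS require $c\neq0$. The test limits are the same if the estimates are first replaced by their limits or accumulation points.

\subsection{Linear models with fixed slopes or fixed intercept}
\label{sec:fixed}

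If $a\ne0$ is fixed, only the bias term depends on $b$. The optimal intercept is therefore $b(a)$, as for least squares.

Now fix $b$ in the single-predictor model $z=ax+b\one$. Put $u=\mu(x)/\mu(y)$, $v=\sigma(x)/\sigma(y)$, $w=1-b/\mu(y)$ and $\rho=\rho(x,y)$. For each sign $\varepsilon=\pm1$, let
\begin{equation}
g_\varepsilon:=\max\{v+\varepsilon wu,0\},\qquad h_\varepsilon:=\frac{g_\varepsilon^2}{u^2+v^2}+2\varepsilon\rho.
\end{equation}
Proof~B.4 shows that the minimizing slopes are exactly
\begin{equation}
\label{eq:fixed}
\aKG=\frac{wu+\varepsilon v}{u^2+v^2}\quad\text{for the signs $\varepsilon$ with $g_\varepsilon>0$ and $h_\varepsilon\ge h_{-\varepsilon}$}.
\end{equation}
If neither sign qualifies, no minimum exists. This is a compact form of the four-branch rule of \citet[Section~3.7]{tp}.

\section{Applications}
\label{sec:applications}

Proof~B.1 never adds two slope vectors, so it applies beyond linear models. This bears on two questions left open by \citet[Section~5.3]{tp}. Both statements below are established in Proof~B.5.

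\subsection{Nonlinear models with a free output scale and offset}

Let $\M\subseteq\R^n$ be the set of prediction vectors of a model. Assume that $\M$ contains a nonconstant vector, and that $tz+b\one\in\M$ whenever $z\in\M$ and $t,b\in\R$. Then $z\in\M$ maximizes the $\KGE$ over $\M$ if and only if $\mu(z)=\mu(y)$, $\sigma(z)=\sigma(y)$, and
\begin{equation}
\label{eq:nonlinear}
\mu(y)\one+t\,\big(z-\mu(y)\one\big)\ \text{ minimizes the $\MSE$ over $\M$ for some $t\ge0$}.
\end{equation}
One criterion attains its optimum if and only if the other does, and then $\max_\M\KGE=\sqrt{\max_\M\NSE}$.

\subsection{The population target}

Replace the sample moments in eq.~\eqref{eq:loss} by population moments, and allow every nonconstant square-integrable function of $\ux$ as a predictor. Assume that $\E\uy^2<\infty$, $\E\uy\ne0$ and $\Var\E[\uy\mid\ux]>0$. The minimizer is almost surely unique and equals
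\begin{equation}
\label{eq:population}
\E\uy+\sqrt{\frac{\Var\uy}{\Var\E[\uy\mid\ux]}}\,\big(\E[\uy\mid\ux]-\E\uy\big).
\end{equation}
This is the predictor that \citet{bottai} obtained for the concordance correlation coefficient. It is not a functional of the conditional distribution alone. For example, let $\ux$ be normal with mean $1$ and variance $\tau^2$, and let $\uy$ given $\ux$ be normal with mean $\ux$ and variance $1$. The conditional distribution does not involve $\tau$, but the optimal predictor is $1+\sqrt{1+\tau^{-2}}\,(\ux-1)$.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with earlier proofs}

The main theorem belongs to \citet{tp}, and theirs is the only earlier proof of it that we know. Other proofs can be assembled from older results, so we compare with those as well.

\begin{enumerate}
\item[(i)] The original proof (their Proof~B.2) includes limits at zero and at infinity and a Rayleigh quotient bound. These can be deleted without harm, so the fair comparison is with what remains. That part rewrites the correlation by the normal equations, uses a separate computation of the OLS correlation, and applies the Cauchy-Schwarz inequality through $S^{1/2}$. It then solves the equality condition for the scale, and argues afresh for $s=0$. The equivalence \eqref{eq:equivalence} replaces all of these steps. The removal of the bias and variability terms is common to both proofs.

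\item[(ii)] One can instead start from the maximum correlation property of least squares. Its classical proof \citep[Section~2.5]{anderson} rescales a competitor to the variance of the regression predictor and compares residual variances. This is the closest antecedent of our argument. It yields an inequality between correlations. To reach the main theorem, one must still compute the maximum, determine the equality cases, and treat a regression predictor of zero variance. We normalize by the variance of $y$, which is never zero, and leave the length free. Those three tasks then need no argument of their own.

\item[(iii)] The identity \eqref{eq:square} is the zero-bias case of the decompositions of \citet{murphy} and \citet{gupta}. The latter authors observed that, at a given correlation, the $\NSE$ is largest when the ratio of standard deviations equals that correlation. Our step is to minimize over length and direction jointly, which turns their observation into a proof of the whole theorem.

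\item[(iv)] \citet[Theorem~1]{kim} show that the population analog of eq.~\eqref{eq:explicit} uniquely maximizes the concordance correlation among linear predictors. They also remark that least squares is this predictor shrunk by the multiple correlation, which corresponds to the middle condition in eq.~\eqref{eq:main}. A deduction from their theorem would need its proof, a passage between the two criteria, and a separate treatment of $s=0$.
\end{enumerate}

Completing a square is also the usual way to prove the Cauchy-Schwarz inequality. The saving here comes from completing it in the very quantity that OLS minimizes, after which nothing further is needed to connect the two estimators.

\subsection{Future work}

The argument needs a free scale and a free offset. Models that enforce a water balance or nonnegative flows usually lack this freedom, and Section~\ref{sec:fixed} shows that fixing the intercept can already destroy existence. We do not settle how the two calibrations are related for such models.

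\section{Conclusions}
\label{sec:conclusions}

In polar coordinates based on the variance-matching ellipsoid, the OLS slope vector has the Kling-Gupta estimate as its direction and the optimal $\KGE$ as its length. A nonzero vector has one direction, while the zero vector admits every direction. This accounts for both cases of the theorem of \citet{tp}, and one completed square proves it.

\appendix

\section{Vector, matrix and statistical notation}
\label{app:notation}

Random variables are underlined. For $y,z\in\R^n$,
\begin{gather}
\mu(z):=\frac1n\sum_{i=1}^n z_i,\qquad \operatorname{cov}(z,y):=\frac1n\sum_{i=1}^n\big(z_i-\mu(z)\big)\big(y_i-\mu(y)\big),\\
\sigma(z):=\sqrt{\operatorname{cov}(z,z)},\qquad \rho(z,y):=\frac{\operatorname{cov}(z,y)}{\sigma(z)\sigma(y)}\quad\text{if }\sigma(z)\sigma(y)>0.
\end{gather}
If $X_j$ is the $j$th column of $X$, then $m_j:=\mu(X_j)$, $S_{ij}:=\operatorname{cov}(X_i,X_j)$ and $s_j:=\operatorname{cov}(X_j,y)$. For $z=Xa+b\one$,
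\begin{equation}
\label{eq:moments}
\mu(z)=m^\T a+b,\qquad \sigma^2(z)=a^\T Sa,\qquad \operatorname{cov}(z,y)=a^\T s.
\end{equation}
The standard fact that OLS is well defined, as in eq.~\eqref{eq:ols}, follows from
\begin{equation}
\label{eq:olsquad}
\sigma^2(y-Xa)=\sigma^2(y)-s^\T S^{-1}s+(a-S^{-1}s)^\T S\,(a-S^{-1}s).
\end{equation}

\section{Proofs}
\label{app:proofs}

Proof~B.1 is the complete proof of the main theorem. Proofs~B.2--B.4 cover the accompanying results, and Proof~B.5 covers the applications.

\prooftitle{B.1}{Minimizers of the Kling-Gupta loss for the linear model, Section~\ref{sec:main}}

For $a\in\Ell$, put $\rho_a:=\rho(Xa,y)$. Since $\sigma(Xa)=\sigma(y)$, every $t\in\R$ satisfies
\begin{equation}
\label{eq:square}
\frac{\sigma^2(y-tXa)}{\sigma^2(y)}=1-2t\rho_a+t^2=(t-\rho_a)^2+1-\rho_a^2.
\end{equation}
Minimize over $(t,a)\in\R\times\Ell$. The vectors $ta$ cover $\R^p$, so the left side is minimal exactly when $ta=\aOLS$. The right side is minimal exactly when $t=\rho_a$ and $\rho_a^2$ is maximal on $\Ell$. Because $\rho_{-a}=-\rho_a$, the maximizers of $\rho_a$ are the maximizers of $\rho_a^2$ with $\rho_a\ge0$. Hence
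\begin{equation}
\label{eq:equivalence}
ta=\aOLS\ \text{ and }\ t\ge0\quad\Longleftrightarrow\quad t=\rho_a=\max_{a'\in\Ell}\rho_{a'}.
\end{equation}
The left condition says that $(t,a)$ are polar coordinates of $\aOLS$. It therefore has a solution, and every solution has $t=r$. So the maximum of $\rho_a$ is $r$, and it is attained exactly at those $a\in\Ell$ with $ra=\aOLS$. Also $r\le1$, since the minimum $1-r^2$ of eq.~\eqref{eq:square} is nonnegative.

Now take any $(a,b)$ with $a\ne0$. Scale $a$ onto $\Ell$ by a positive factor and reset the intercept to match the means. This preserves the correlation term of $\LKG$ and removes the other two terms. It thus lowers the loss strictly, unless $a\in\Ell$ and $b=b(a)$ already. For such pairs the loss is $(1-\rho_a)^2$ with $\rho_a\le r\le1$, so it is minimal exactly when $\rho_a=r$, that is, when $ra=\aOLS$. This proves eqs.~\eqref{eq:main} and~\eqref{eq:properties}. \qed

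\prooftitle{B.2}{Training set scores, Section~\ref{sec:training}}

Let $z_t$ be the predictions with slopes $t\aKG$ and intercept $b(t\aKG)$. By eq.~\eqref{eq:main}, $z_1$ is a Kling-Gupta fit and $z_r$ is the OLS fit. Eqs.~\eqref{eq:square} and~\eqref{eq:properties} give
\begin{equation}
\MSE(z_t,y)=\sigma^2(y)(1-2tr+t^2),\qquad \LKG(z_t,y)=(1-t)^2+(1-r)^2,
\end{equation}
the latter for $t>0$. Taking $t=r$ and $t=1$ yields Table~\ref{tab:performance}. A maximizer of both efficiencies must be the OLS fit and have standard deviation $\sigma(y)$, which forces $r=1$. In that case $z_r=z_1$ and the $\MSE$ is zero. \qed

\prooftitle{B.3}{Almost-sure limits, Section~\ref{sec:asymptotic}}

By the strong law of large numbers, all first and second sample moments of both sequences converge to their population values on an event of probability one. Work on this event. The assumptions of Section~\ref{sec:background} hold for all large $n$, and
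\begin{equation}
\aOLS=S^{-1}s\to\Sigma^{-1}c,\qquad r=\sqrt{s^\T S^{-1}s}\,/\sigma(y)\to r_*.
\end{equation}
This gives the limits of the training scores and, when $c\ne0$, eq.~\eqref{eq:limits}. For any $c$, every minimizer satisfies the two equalities in eq.~\eqref{eq:ellipsoid}. Since $S$ has a positive definite limit, the minimizers are bounded, and passing to the limit along a subsequence gives eq.~\eqref{eq:accumulation}.

On the training set, the three quantities in eq.~\eqref{eq:moments} converge to
\begin{equation}
\label{eq:triple}
\E\uy,\qquad t_*^2\sigma_*^2,\qquad t_*r_*\sigma_*^2,
\end{equation}
where $t_*=1$ for Kling-Gupta regression and $t_*=r_*$ for OLS. The estimates are bounded, and the differences between the training and test values of $m$, $S$ and $s$ tend to zero. So the three quantities have the same limits on the test set. If $(a,b)$ is instead fixed at an accumulation point of the estimates, passing to the subsequence shows that $(\E\ux)^\T a+b$, $a^\T\Sigma a$ and $a^\T c$ equal the values in eq.~\eqref{eq:triple}. These are again the test limits.

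Each score is a function of these three quantities and of the mean and variance of the response. That function is continuous at the limit, provided that $t_*>0$ in the case of $\LKG$ and $\KGE$. The test scores therefore have the same limits as the training scores. \qed

\prooftitle{B.4}{Slope estimate with a fixed intercept, Section~\ref{sec:fixed}}

As in \citet{tp}, we minimize on each half-line. For $a=\varepsilon t$ with $t>0$,
\begin{equation}
\begin{aligned}
\LKG&=(w-\varepsilon tu)^2+(1-tv)^2+(1-\varepsilon\rho)^2\\
&=(u^2+v^2)t^2-2(v+\varepsilon wu)t+w^2+2+\rho^2-2\varepsilon\rho.
\end{aligned}
\end{equation}
The infimum over $t>0$ is $w^2+2+\rho^2-h_\varepsilon$. It is attained if and only if $g_\varepsilon>0$, and then only at $t=g_\varepsilon/(u^2+v^2)$. That point is a global minimizer exactly when the infimum on the other half-line is no smaller, that is, when $h_\varepsilon\ge h_{-\varepsilon}$. This is eq.~\eqref{eq:fixed}. \qed

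\prooftitle{B.5}{Nonlinear models and the population target, Section~\ref{sec:applications}}

Let $\Ell_\M:=\{e\in\M:\mu(e)=0,\ \sigma(e)=\sigma(y)\}$. This set is nonempty and closed under $e\mapsto-e$, and $\M$ consists of the vectors $te+b\one$ with $e\in\Ell_\M$ and $t,b\in\R$. One can always take $t\ge0$. Eq.~\eqref{eq:square} holds with $e$ in place of $Xa$, and the least squares fits are the vectors $\mu(y)\one+te$ for which $(t,e)$ minimizes its left side. Comparing the two sides as in Proof~B.1 shows that $\mu(y)\one+te$ is a least squares fit with $t\ge0$ if and only if
\begin{equation}
t=\rho(e,y)=\max_{e'\in\Ell_\M}\rho(e',y).
\end{equation}
Nonnegativity of eq.~\eqref{eq:square} at $t=\rho(e,y)$ gives $\rho(e,y)\le1$ for every $e$. Shifting and rescaling as in Proof~B.1 therefore shows that the minimizers of $\LKG$ are the vectors $\mu(y)\one+e$ for which $e$ attains this maximum. This proves the characterization \eqref{eq:nonlinear} and the equivalence of the two existence statements. The optimal values are $\KGE=t$ and $\NSE=t^2$.

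The same argument holds with population moments when $\M$ is the set of square-integrable functions of $\ux$, identified when almost surely equal. There the unique least squares fit is $\E[\uy\mid\ux]$, and its length is $t=(\Var\E[\uy\mid\ux]/\Var\uy)^{1/2}>0$. Solving $\E\uy+te=\E[\uy\mid\ux]$ for $e$ gives eq.~\eqref{eq:population}. \qed

\end{document}
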